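\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\K}{\mathsf{K}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\rO}{\mathrm{O}}
\newcommand{\ro}{\mathrm{o}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf A node-by-node proof of the null limit of the eigengap-ratio test for networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
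\maketitle

\begin{abstract}
To test the number of communities in a network, Wu, Ding, Zhang, Lan and Tsai use a ratio of eigengaps of the adjacency matrix. Their main theorem states that its null limit is that of the corresponding ratio for the Gaussian Orthogonal Ensemble. However, the theorem is false as printed: one node of high degree makes the statistic diverge in a rank-one model satisfying all of its hypotheses. In this paper, we add a regularity condition that excludes such nodes and connection probabilities close to one, and we give a short proof of the corrected theorem. The proof covers the whole original range of sparsity, rank and signal strength, and needs no block structure. It replaces the network by a Gaussian matrix one node at a time. The spectrum is an even function of each row of the noise, so an elementary moment count bounds the error. Edge universality is quoted only for a Gaussian matrix without communities.
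\end{abstract}

\noindent{\it Keywords:} Network data, eigengap-ratio test, Lindeberg replacement, Schur complement, Tracy--Widom distribution

\section{Introduction}\label{sec-intro}

\noindent Community structure in networks is commonly described by the stochastic block model \citep{holland} and by its degree-corrected and mixed membership extensions \citep{karrer,airoldi}. In each of them, the adjacency matrix $A\in\mathbb{R}^{n\times n}$ is symmetric with zero diagonal, and
\begin{equation}\label{eq:model}
A_{ij}\sim\text{Bernoulli}(P_{ij})\quad\text{independently for } i<j.
\end{equation}
The rank $\K$ of the symmetric matrix $P$ plays the role of the number of communities.

Write $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$ for ordered eigenvalues. To test $\mathbf{H}_0:\K=\K_0$ against $\K_0<\K\le\K_{\max}$, with $r=\K_{\max}-\K_0\ge1$ fixed, \citet{wu} calibrate
\begin{equation}\label{eq:T}
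\T=\frac{\lambda_{\K_0+1}(A)-\lambda_{\K_0+r+1}(A)}{\lambda_{\K_0+r+1}(A)-\lambda_{\K_0+r+2}(A)}
\qquad\text{by}\qquad
\T_W=\frac{\lambda_{1}(W)-\lambda_{r+1}(W)}{\lambda_{r+1}(W)-\lambda_{r+2}(W)},
\end{equation}
where $W$ is drawn from the Gaussian Orthogonal Ensemble (GOE). Our aim is a short and complete justification of this calibration. We review the available results in Section~\ref{sec-lit} and outline our argument in Section~\ref{sec-overview}.

\subsection{Summary of existing results}\label{sec-lit}

\noindent Let $p=\max_{i,j}P_{ij}$. Theorem~1 of \citet{wu} asserts that, under $\mathbf{H}_0$, the distribution functions $F_\T$ and $F_{\T_W}$ have the same pointwise limit, provided that for some constant $c>0$,
\begin{equation}\label{eq:printed}
\min_{i,j}P_{ij}\ge cp,\qquad n^{1/3}p/\K^2\to\infty,\qquad \min_{1\le k\le\K}|\lambda_k(P)|\ge cnp/\K .
\end{equation}
Their argument, the only one that we know of, removes the signal from $AA^\top$ by a perturbation lemma of \citet{onatski}. It then standardizes the noise entry by entry and applies the sparse Tracy--Widom theorem of \citet{hwang}. Its third step requires that standardization multiply the leading eigenvalues by a common factor. This can fail when the variances are unequal, and Proposition~\ref{prop:hub} below shows that the conclusion can then fail as well.

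The related random matrix literature falls into two classes. For sparse matrices, \citet{ekyy2} prove edge universality for Erd\H{o}s--R\'enyi graphs above the scale $p=n^{-1/3}$, and \citet{lee} reach the scale $n^{-2/3}$. \citet{hwang} treat centered, balanced block models, and \citet{hhw} prove an isotropic local law. These works normalize every row to have the same total variance. For dense matrices, \citet{aeks} allow general variances and a mean of bounded norm, while \citet{bgm} and \citet{ky13} show that a signal of fixed rank hardly moves the edge eigenvalues. Table~\ref{tab} summarizes the settings.

\begin{table}[!ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Result & Sparse & General & Signal of diverging\\
 & entries & variances & rank and norm\\
\midrule
Theorem~\ref{thm:main} below & $\checkmark$ & $\checkmark$ & $\checkmark$\\
\citet{ekyy2}, \citet{lee} & $\checkmark$ & $\times$ & $\times$\\
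\citet{hwang} & $\checkmark$ & $\times$ & $\times$\\
\citet{aeks} & $\times$ & $\checkmark$ & $\times$\\
\bottomrule
\end{tabular}
\caption{Settings covered ($\checkmark$) and not covered ($\times$) by edge universality results. Both results for general variances assume a regular edge.}
\label{tab}
\end{table}

\subsection{An overview of our proposed proof}\label{sec-overview}

\noindent Since \eqref{eq:printed} alone is insufficient, some hypothesis must be added. We use the boundedness condition that is standard for matrices with unequal variances, imposed only at the upper spectral edge, and we keep $p$ away from one. None of the rates in \eqref{eq:printed} is strengthened.

The proof rests on two observations. First, once the other entries of the noise matrix are fixed, its spectrum depends on the off-diagonal part of a row only through quadratic forms. If we exchange a whole row for a Gaussian one, a third moment therefore never appears alone. The total error over the $n$ rows is $\rO(1/(n^{1/3}p))$, which vanishes under \eqref{eq:printed}. Second, to restore the signal we only need one $\K\times\K$ matrix to be positive definite. This follows from a first-moment bound, which the same exchange of rows supplies.

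Consequently, we need no universality theorem, optimal local law, rigidity estimate or isotropic law for sparse matrices, and no perturbation theory for the signal. A crude resolvent bound at a single point suffices, and we prove it directly. The only deep input is the Gaussian case of the results of \citet{aeks}, in which neither sparsity nor communities occur. No result of \citet{wu} is used.

Section~\ref{sec-method} sets up the replacement, Section~\ref{sec-theory} states the results, and Section~\ref{sec-conclude} concludes. Complete proofs follow in the supplementary material.

\section{Our proposed replacement scheme}\label{sec-method}

\noindent In this section, we introduce the matrices to be compared. For $1\le i,j\le n$, put
\[
q=\sqrt{np},\qquad H=\frac{A-P}{q},\qquad a_i=-\frac{P_{ii}}{q},\qquad s_{ij}=\frac{P_{ij}(1-P_{ij})}{q^2},\qquad S=(s_{ij}).
\]
Thus $H_{ii}=a_i$, and each off-diagonal $H_{ij}$ is centered, has variance $s_{ij}\le1/n$ and is bounded by $1/q$. Let $Y$ be a symmetric matrix, independent of $H$, with independent entries $Y_{ij}\sim\mathcal{N}(a_i\mathbb{I}(i=j),s_{ij})$ for $i\le j$. For $0\le i\le n$, define the \emph{hybrid} $H^{[i]}$ by
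\[
H^{[i]}_{jk}=H_{jk}\ \text{ if }\max(j,k)\le i,\qquad H^{[i]}_{jk}=Y_{jk}\ \text{ otherwise}.
\]
Then $H^{[0]}=Y$ and $H^{[n]}=H$, and $H^{[i-1]}$ differs from $H^{[i]}$ only in row and column $i$.

The spectral edge is located by the quadratic vector equation
\begin{equation}\label{eq:qve}
-1/m_i(z)=z-a_i+(S\bm m(z))_i,\qquad \im z>0,\quad 1\le i\le n.
\end{equation}
By Theorem~2.1 of \citet{aek}, it has a unique solution with all $\im m_i>0$. Moreover, $m_i(z)=\int(t-z)^{-1}\nu_i(\mathrm{d}t)$ for a probability measure $\nu_i$ supported in $|t|\le\max_j|a_j|+2\max_j(\sum_ks_{jk})^{1/2}$. Let $\sL$ be the largest point in the support of $\sum_i\nu_i$, and let $x_i=-\lim_{E\downarrow\sL}m_i(E)>0$. When all $s_{ij}>0$, equation \eqref{eq:qve} shows that these monotone limits are finite and satisfy
\begin{equation}\label{eq:edge}
1/x_i+(S\bm x)_i=\sL-a_i .
\end{equation}
Informally, a large $x_i$ means that the edge eigenvectors put a large weight on node $i$.

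\begin{remark}
Several ingredients of the proof are borrowed. Comparing smoothed eigenvalue counts by Lindeberg replacement follows \citet{eyy}, and whole columns are exchanged for sample covariance matrices by \citet{pillai}. Transporting a resolvent bound along the comparison itself is an idea of \citet{ky17}. Step~II is the usual continuity argument \citep{ekyy1,hkm}, and Lemma~\ref{lem:stab} uses the Perron--Frobenius structure found by \citet{aek}. Identity \eqref{eq:krein} is a form of Krein's trace formula. The reduction to a $\K\times\K$ matrix is familiar from \citet{bgm} and \citet{ky13}. What we add is the use of parity, of an average over shifts, and of a one-sided matrix inequality, which together make crude estimates sufficient.
\end{remark}

\section{Theoretical justification}\label{sec-theory}

\noindent Section~\ref{sec-null} gives the null limit, and Section~\ref{sec-cond} examines the added condition. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

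\subsection{Limiting distribution of $\T$}\label{sec-null}

\noindent Let the off-diagonal entries of $W$ have variance $1/n$. For each fixed $d$, the vector $(n^{2/3}\{\lambda_l(W)-2\})_{l\le d}$ converges in distribution to $(\chi_l)_{l\le d}$, where $\chi_1>\chi_2>\cdots$ are the points of the Airy$_1$ point process. The limit has a joint density, and $\chi_l\to-\infty$ almost surely \citep{tw,rrv}. We use the following conditions.

\begin{itemize}
\item[(C1)] $\min_{i,j}P_{ij}\ge cp$, $n^{1/3}p/\K^2\to\infty$, and every nonzero eigenvalue of $P$ has modulus at least $cnp/\K$.
\item[(C2)] $p\le1-c$ and $\max_ix_i\le C$.
\end{itemize}

Let $\K_+$ be the number of positive eigenvalues of $P$. Because eigenvalues are ordered with their signs, $\K_+<\K$ would give $\lambda_\K(P)=0$. Hence \eqref{eq:printed} is the case $\K_+=\K$ of (C1).

\begin{theorem}\label{thm:main}
Under (C1) and (C2), there are deterministic $\gamma_n\asymp1$ such that, for each fixed $d$,
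\begin{equation}\label{eq:joint}
\Big(\gamma_nn^{2/3}\big\{\lambda_{\K_++l}(A)/q-\sL\big\}\Big)_{l\le d}\longrightarrow(\chi_l)_{l\le d}\quad\text{in distribution}.
\end{equation}
In particular, under \eqref{eq:printed}, (C2) and $\mathbf{H}_0$, we have $\lim_{n\to\infty}F_\T(t)=\lim_{n\to\infty}F_{\T_W}(t)$ for every $t\in\mathbb{R}$.
\end{theorem}

\begin{remark}
The divergence in (C1) may be arbitrarily slow, and no balance of community sizes is assumed. The rank enters only in Step~V of the proof. That step shows that $\K^2$ may be replaced by $\K$ in (C1), as long as $\K\le n^{3/10}$.
\end{remark}

\begin{remark}
One may also read \eqref{eq:printed} as allowing negative eigenvalues. That reading is (C1), so it is covered by \eqref{eq:joint}. The GOE calibration then holds with $\K_+$ in place of $\K_0$ in \eqref{eq:T}. Remark~\ref{rmk:negative} shows that this change of index cannot be omitted in general.
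\end{remark}

\subsection{Analysis of the additional condition}\label{sec-cond}

\noindent The bound on $p$ excludes degenerate cases such as the complete graph, which satisfies \eqref{eq:printed} and has $\T=0/0$. The bound on $x_i$ cannot be dropped either. The reason is that a hub creates an isolated eigenvalue, as observed by \citet{nn}.

\begin{proposition}\label{prop:hub}
Let $P=10^{-3}\bm\theta\bm\theta^\top$ with $\bm\theta=(30,1,\ldots,1)^\top$. Then \eqref{eq:printed} holds with $\K=1$ and $p=0.9$. Nevertheless, for $\K_0=1$ and every fixed $r\ge1$, $\T\to\infty$ in probability.
\end{proposition}

On the other hand, (C2) can often be checked without solving \eqref{eq:qve}.

\begin{proposition}\label{prop:suff}
Suppose that (C1) holds and $p\le1-c$. Each of the following implies (C2).
\begin{itemize}
\item[(a)] $\max_i\sum_js_{ij}\big/\min_i\sum_js_{ij}\to1$.
\item[(b)] $\max_{i,j}s_{ij}\le(2-c)\min_{i,j}s_{ij}$.
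\item[(c)] There is $c>0$ such that, for each fixed $\delta\in(0,1)$ and all large $n$, every node $i$ has at least $c\delta n$ nodes $j$ with $n^{-1}\sum_k(P_{ik}-P_{jk})^2\le\delta^2p^2$.
\end{itemize}
\end{proposition}

Case (a) contains the variance profiles of \citet{hwang}, including planted partitions with equal blocks and diverging $\K$. Case (c) contains stochastic block models with fixed $\K$ and blocks of order $n$. It also contains, almost surely, their degree-corrected versions with degree parameters sampled from a density that is supported and bounded below on a compact interval of $(0,\infty)$.

\section{Concluding remarks}\label{sec-conclude}

\noindent We have shown that the GOE calibration of $\T$ can fail under \eqref{eq:printed} alone, and that it is valid throughout that range once (C2) is added. Two questions remain. First, we do not claim that (C2) is necessary. It can exclude a diverging number of hubs that form a vanishing fraction of the nodes, and we prove nothing in that case. Second, our comparison controls the locations of the eigenvalues, whereas $\T$ depends only on their gaps. Exploiting this might extend the argument to sparser networks.

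\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\setcounter{section}{0}
\setcounter{remark}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\renewcommand{\theremark}{S.\arabic{remark}}

\noindent This supplement contains the proofs, followed by the lemmas on which they rely. For a vector $\bm u$, we write $|\bm u|$ for its Euclidean norm, $\|\bm u\|_\infty=\max_j|u_j|$ and $\av{\bm u}=n^{-1}\sum_ju_j$. The coordinate vectors are $\bm e_j$, and $\|\cdot\|$ is the operator norm. An event holds with overwhelming probability (w.o.p.) if its complement has probability $\rO(n^{-k})$ for every fixed $k$, uniformly in all indices. We take $n$ large and set
\[
\eta=n^{-2/3},\qquad z_0=\sL+\ii\eta,\qquad \epsilon=1/100,\qquad \kappa=n^{2/3}/q^2=1/(n^{1/3}p).
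\]
Under (C1) and (C2), we have $\K^2\kappa\to0$, $\K\le n^{1/6}$, $n^{1/3}\le q\le n^{1/2}$, $s_{ij}\asymp1/n$ and $|\sL|\le3$. By \eqref{eq:edge}, we also have $x_i\asymp1$.

\section{Technical proofs}

\noindent Given a hybrid $X$ and a node $i$, let $M$ be $X$ with row and column $i$ deleted. Let $\bm h=(X_{ij})_{j\ne i}$ and $h_0=X_{ii}-a_i$. Put $G(z)=(X-z)^{-1}$ and $R(z)=(M-z)^{-1}$, where $R$ and $\bm h$ are padded with zeros at index $i$. The Schur complement formulas are
\begin{align}
D(z)&:=z-a_i-h_0+\bm h^\top R(z)\bm h=-\frac1{G_{ii}(z)}=\frac{\det(z-X)}{\det(z-M)},\label{eq:D}\\
G&=R-D^{-1}(\bm e_i-R\bm h)(\bm e_i-R\bm h)^\top.\label{eq:schur}
\end{align}
We also use the Ward identity $|R(z)\bm v|^2=\im\{\bm v^\top R(z)\bm v\}/\im z$ for real $\bm v$. Finally, let $\xi_j(\cdot)=\{\lambda_j(\cdot)-\sL\}/\eta$, and let $\Theta(\bm g)=\max_i\re(1+x_i/g_i)$ for a complex vector $\bm g$ with nonzero entries.

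\subsection{Proof of Theorem~\ref{thm:main}}

\noindent The proof has five steps. Step~I treats the Gaussian matrix $Y$. Step~II gives a crude bound on the resolvents of the hybrids at $z_0$. Step~III bounds $\E\im\bm v^\top G(z_0)\bm v$. Step~IV transfers the edge limit from $Y$ to $H$, and Step~V transfers it from $H$ to $A$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
\textbf{Step I.} The vector $\bm g=\bm m(z)$ satisfies the equation of Lemma~\ref{lem:stab} with $\zeta_i=z-\sL$. Fix $0<\im z\le\delta_0$, where $\delta_0$ is a small constant, and decrease $\re z$ from $+\infty$. Initially $\Theta<0$. By continuity, part (i) of the lemma keeps $\Theta<0$ while $\re z>\sL$, and part (ii) keeps $\Theta<b$ while $|\re z-\sL|\le\delta_0$. In the latter region, therefore, $\|\bm m(z)+\bm x\|_\infty\le C|z-\sL|^{1/2}$. For $\im z>\delta_0$ we have $|m_i(z)|\le1/\delta_0$.

Hence Lemma~\ref{lem:gauss} applies, and $\im m_i(z_0)\le Cn^{-1/3}$. It is enough to prove \eqref{eq:joint} along subsequences on which the numbers $\gamma_n$ of that lemma converge, say to $\gamma>0$. For fixed $d$, and uniformly in real unit vectors $\bm v$, we obtain
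\begin{equation}\label{eq:gauss}
(\xi_l(Y))_{l\le d}\to(\chi_l/\gamma)_{l\le d}\ \text{ in distribution},\qquad \E\im\bm v^\top(Y-z_0)^{-1}\bm v\le Cn^{-1/3+\epsilon}.
\end{equation}

\medskip\noindent\textbf{Step II.} We show that w.o.p., for every hybrid and every node $i$,
\begin{equation}\label{eq:crude}
|D(z_0)-1/x_i|\le n^{-5\epsilon},\qquad \max_{j,k\ne i}|R_{jk}(z_0)+x_j\mathbb{I}(j=k)|\le n^{-5\epsilon}.
\end{equation}
All entries of $X$ are at most $n^{-1/4}$ in modulus w.o.p. Let $z=E+\ii\eta$ with $\sL\le E\le n$, and let $\rho=\max_{j,k}|R_{jk}(z)|$. The Ward identity gives $n^{-1}\sum_k|R_{jk}|^2\le\rho n^{-1/3}$. We apply Lemma~\ref{lem:conc}(i) conditionally on $M$, followed by Markov's inequality. Then, w.o.p.,
\begin{equation}\label{eq:lde}
\|R\bm h\|_\infty+\Big|\bm h^\top R\bm h-\sum_{j\ne i}s_{ij}R_{jj}\Big|\le(1+\rho)n^{-1/7}.
\end{equation}
Both sides are $n^C$-Lipschitz in $E$. By a union bound over a grid, we may thus assume \eqref{eq:lde} for all $E$ and $i$ at once. The rest of this step is deterministic.

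Let $\bm g=(G_{ii}(z))_{i\le n}$, and let $\Gamma$ be the maximum of $\|R\bm h\|_\infty$ over the deleted node $i$. Suppose that $\Gamma\le1$ and $\Theta(\bm g)\le b$. Then $|g_i|\le2x_i$. By \eqref{eq:schur}, all entries of $G$ are bounded, and $|R_{jk}-G_{jk}|\le C\Gamma^2$ for $j,k\ne i$. Hence $\rho\le C$, and \eqref{eq:D} and \eqref{eq:lde} yield
\[
\Gamma\le Cn^{-1/7},\qquad -1/g_i=\sL-a_i+(S\bm g)_i+\zeta_i,\qquad \zeta_i=E-\sL+\rO(n^{-1/7}).
\]
At $E=n$ we have $\Gamma<1$ and $\Theta<0$, since $\|X\|\le n^{3/4}$. Now decrease $E$. While $\Theta\le b$, the last display prevents $\Gamma$ from reaching $1$. For $E\ge\sL+n^{-1/8}$, Lemma~\ref{lem:stab}(i) prevents $\Theta$ from reaching $0$. For smaller $E$, Lemma~\ref{lem:stab}(ii) prevents $\Theta$ from reaching $b$. The display therefore holds at $E=\sL$, where the lemma gives $\|\bm g+\bm x\|_\infty\le Cn^{-1/14}$. Together with \eqref{eq:D} and \eqref{eq:schur}, this proves \eqref{eq:crude}.

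\medskip\noindent\textbf{Step III.} In this step and the next, we fix $i$ and let $X$ be either $H^{[i-1]}$ or $H^{[i]}$. The two matrices have the same minor $M$, which is independent of their $i$th rows. Write $R=R(z_0)$ and $D_0=D(z_0)$. By \eqref{eq:crude}, w.o.p.,
\[
1/D_0=J+\rO(n^{-10}),\qquad J:=x_i\sum_{k=0}^{200}(1-x_iD_0)^k.
\]
We condition on an $M$ that satisfies the second bound in \eqref{eq:crude}. Then $J$ is a polynomial in $(h_0,\bm h)$ with bounded coefficients. It is \emph{even}, meaning unchanged under $\bm h\mapsto-\bm h$.

We say that a polynomial in $(h_0,\bm h)$ of bounded degree is \emph{controlled by} a nonnegative vector $\bm\beta$ if the coefficient of each monomial $h_0^lh_{j_1}\cdots h_{j_k}$ is
\[
\rO(\av{\bm\beta}+\beta_{j_1}+\cdots+\beta_{j_k}).
\]
This property survives multiplication by a polynomial with bounded degree and coefficients, because a monomial has boundedly many factorizations. By Lemma~\ref{lem:swap}, exchanging the row changes the expectation of such a polynomial by $\rO(\av{\bm\beta}/q)$, and by $\rO(\av{\bm\beta}/q^2)$ if it is even. Every variable whose expectation we compare has second moment $\rO(n^C)$. Events that fail w.o.p., including the excluded values of $M$, therefore contribute $\rO(n^{-5})$.

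For a deterministic real unit vector $\bm v$, put
\[
y_i=\E\im\bm v^\top(H^{[i]}-z_0)^{-1}\bm v,\qquad y_i'=\E\im\bm v^\top R\bm v .
\]
By \eqref{eq:schur}, w.o.p.,
\[
\bm v^\top G(z_0)\bm v=\bm v^\top R\bm v-Jv_i^2-J(\bm h^\top R\bm v)^2+2Jv_i\,\bm h^\top R\bm v+\rO(n^{-5}).
\]
The three terms containing $J$ are controlled by $\beta_j=v_i^2$, $|(R\bm v)_j|^2$ and $|v_i(R\bm v)_j|$, respectively, and the first two are even. The Ward identity gives $n^{-1}\E|R\bm v|^2=n^{-1/3}y_i'$. The first bound of Lemma~\ref{lem:swap} now yields $y_i'\le y_{i-1}+C(v_i^2+n^{-1/3}y_i'+n^{-5})$, so that
\begin{equation}\label{eq:minor}
y_i'\le2y_{i-1}+C(v_i^2+n^{-5}).
\end{equation}
Since $q^{-2}n^{-1/3}=\kappa/n$, the comparison bounds of the same lemma yield
\[
y_i-y_{i-1}\le C\Big\{\frac{v_i^2}{q^2}+\frac{\kappa y_i'}{n}+|v_i|\Big(\frac{\kappa y_i'}{n}\Big)^{1/2}+n^{-5}\Big\}\le C\Big\{\kappa v_i^2+\frac{y_{i-1}}{n}+n^{-5}\Big\}.
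\]
We iterate this inequality, using $\sum_iv_i^2=1$, $(1+C/n)^n\le e^C$ and \eqref{eq:gauss}, and obtain
\begin{equation}\label{eq:iso}
\max_iy_i\le C(\kappa+n^{-1/3+\epsilon}).
\end{equation}
If $\bm v$ is a coordinate vector, then $v_iR\bm v=0$ for every $i$. The square-root term is then absent, and $\kappa$ improves to $q^{-2}$ in \eqref{eq:iso}. With \eqref{eq:minor}, this gives
\begin{equation}\label{eq:diag}
\E\im R_{jj}\le Cn^{-1/3+\epsilon}\qquad(j\ne i).
\end{equation}

\medskip\noindent\textbf{Step IV.} Fix $t_1,\ldots,t_d\in\mathbb{R}$ and $\delta>0$. Let $\phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a shift $t\in[0,\delta]$, define
\[
f_l(\xi)=\phi\Big(\frac{\xi+t-t_l}{\delta}\Big),\qquad N_l(X)=\sum_jf_l(\xi_j(X)),\qquad \Psi_t(X)=\Phi(\bm N(X)),
\]
where $\Phi(\bm N)=\prod_{l\le d}\phi(N_l-l+1)$. Then
\begin{equation}\label{eq:sandwich}
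\mathbb{I}\{\xi_l(X)\ge t_l+\delta\text{ for all }l\le d\}\le\Psi_t(X)\le\mathbb{I}\{\xi_l(X)>t_l-\delta\text{ for all }l\le d\}.
\end{equation}
We expand $\Psi_t(X)$ around $\Psi_t(M)$, with constants that are uniform in $t$.

Let $\mu_l$ be the function that Lemma~\ref{lem:hs} assigns to $f_l$. The imaginary part of $D(z)$ has the sign of $\im z$. Hence, by \eqref{eq:D}, with principal logarithms,
\[
\log D(\sL+\eta w)=\log\eta+\sum_j\log\{w-\xi_j(X)\}-\sum_j\log\{w-\xi_j(M)\}.
\]
Indeed, both sides are analytic off the real axis, and their arguments agree as $w\to\pm\ii\infty$. Integrating against $\mu_l$ gives
\begin{equation}\label{eq:krein}
\Delta_l:=N_l(X)-N_l(M)=\int\mu_l(w)\{\log D(\sL+\eta w)-\log D_0\}\dd^2w .
\end{equation}
Consider the even polynomials
\begin{align*}
U_w&=D(\sL+\eta w)-D_0=\eta(w-\ii)+\bm h^\top\{R(\sL+\eta w)-R\}\bm h,\\
Q_l&=\int\mu_l(w)U_w\dd^2w=\bm h^\top B_l\bm h,\qquad B_l=\eta^{-1}f_l'\big((M-\sL)/\eta\big)\succeq0 .
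\end{align*}
For real $\xi$ and bounded $w$ with $|\im w|\ge n^{-\epsilon}$, both $|(\xi-w)^{-1}-(\xi-\ii)^{-1}|$ and $f_l'(\xi)$ are at most $Cn^\epsilon\im(\xi-\ii)^{-1}$. For such $w$, the spectral decomposition of $M$ and \eqref{eq:crude} have two consequences. First, w.o.p.,
\[
|U_w|+|Q_l|\le Cn^\epsilon\im D_0\le Cn^{-4\epsilon}.
\]
Second, by the Cauchy--Schwarz inequality, $U_w$ and $Q_l$ are controlled by
\[
\beta_j=n^\epsilon(\eta+\im R_{jj})\le2n^{-4\epsilon}.
\]

The strip $|\im w|<n^{-\epsilon}$ is negligible. There, $U_w$ and $\log D(\sL+\eta w)$ are $\rO(n^2/|\im w|)$ w.o.p., whereas $|\mu_l(w)|\le C|\im w|^{1000}$. Outside the strip, the bracket in \eqref{eq:krein} equals $\log(1+U_w/D_0)$. Hence, w.o.p.,
\[
\Delta_l=JQ_l-\sum_{k=2}^{200}\frac{(-J)^k}{k}\int_{|\im w|\ge n^{-\epsilon}}\mu_l(w)U_w^k\dd^2w+\rO(n^{-5}),
\]
and in particular $\Delta_l=\rO(n^{-4\epsilon})$. We insert this into the Taylor expansion of $\Phi$ of order $200$ at $\bm N(M)$. All derivatives of $\Phi$ are bounded, so, w.o.p.,
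\begin{equation}\label{eq:taylor}
\Psi_t(X)=\Psi_t(M)+\sum_l\partial_l\Phi(\bm N(M))\,JQ_l+\mathcal{R}+\rO(n^{-5}).
\end{equation}
Here $\mathcal{R}$ is an even polynomial whose coefficients depend only on $M$, and each of its terms contains at least two factors of the form $Q_l$ or $U_w$.

One of these two factors is controlled by $\bm\beta$, and the other has coefficients $\rO(n^{-4\epsilon})$. Thus $\mathcal{R}$ is controlled by $n^{-4\epsilon}\bm\beta$, and $\E\av{n^{-4\epsilon}\bm\beta}\le Cn^{-1/3}$ by \eqref{eq:diag}. The sum over $l$ in \eqref{eq:taylor} is also even. Since $\partial_l\Phi\ge0$ and $B_l\succeq0$, it is controlled by the vector with entries $\sum_l\partial_l\Phi(\bm N(M))(B_l)_{jj}$. The average of this vector is exactly $n^{-1/3}\partial_t\Psi_t(M)$. Lemma~\ref{lem:swap} therefore gives
\[
\big|\E\Psi_t(H^{[i]})-\E\Psi_t(H^{[i-1]})\big|\le\frac{C\kappa}{n}\big\{1+\E\,\partial_t\Psi_t(M)\big\}.
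\]
As $0\le\Psi_t\le1$, we have $\int_0^\delta\partial_t\Psi_t(M)\dd t\le1$. Integrating in $t$ and summing over $i$ yields
\[
\int_0^\delta\big|\E\Psi_t(H)-\E\Psi_t(Y)\big|\dd t\le C\kappa\to0 .
\]
By \eqref{eq:sandwich}, it follows that
\[
\Pp\{\xi_l(H)\ge t_l+\delta\text{ for all }l\le d\}\le\Pp\{\xi_l(Y)>t_l-\delta\text{ for all }l\le d\}+\ro(1),
\]
and the same holds with $H$ and $Y$ interchanged. Since $\delta$ and the $t_l$ are arbitrary, \eqref{eq:gauss} implies that, for every fixed $d$,
\begin{equation}\label{eq:noise}
(\xi_l(H))_{l\le d}\to(\chi_l/\gamma)_{l\le d}\quad\text{in distribution}.
\end{equation}

\medskip\noindent\textbf{Step V.} Write $P/q=V\Lambda V^\top$, where $V\in\mathbb{R}^{n\times\K}$ has orthonormal columns and $\Lambda$ is diagonal. By (C1), $\|\Lambda^{-1}\|\le C\K/q\to0$. Fix $t\in\mathbb{R}$, let $E=\sL+\eta t$, and put
\[
Z=\max_{j:\,\xi_j(H)>t}\{1+\xi_j(H)^2\}\Big\{1+\frac1{\xi_j(H)-t}\Big\},\qquad\max\emptyset=0 .
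\]
The $\chi_l$ have no atoms and tend to $-\infty$. So, by \eqref{eq:noise}, $Z$ is tight, and $H-E$ is invertible with probability $1-\ro(1)$. By Lemma~\ref{lem:conc}(ii), we may also assume that $\|H\|\le C$. Then, for a small constant $c>0$,
\[
(E-H)^{-1}\succeq cI-Z\im(H-z_0)^{-1}.
\]
This is checked one eigenvalue at a time. For $\lambda_j(H)<E$ it follows from $\|H\|\le C$, and for $\lambda_j(H)>E$ it follows from the definition of $Z$.

Applying \eqref{eq:iso} to the columns of $V$ gives
\[
\E\operatorname{tr}\{V^\top\im(H-z_0)^{-1}V\}\le C\K(\kappa+n^{-1/3+\epsilon})\to0 .
\]
Consequently, $V^\top(E-H)^{-1}V-\Lambda^{-1}$ is positive definite with probability $1-\ro(1)$. This matrix and $A/q-E$ are the two Schur complements of
\[
\begin{pmatrix}H-E&V\\V^\top&-\Lambda^{-1}\end{pmatrix}.
\]
We count the positive eigenvalues of the block matrix in both ways, by Sylvester's law of inertia:
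\[
\#\{j:\lambda_j(H)>E\}+\K=\#\{j:\lambda_j(A/q)>E\}+(\K-\K_+).
\]
Thus, for each fixed $l$ and $t$, the events $\{\xi_{\K_++l}(A/q)>t\}$ and $\{\xi_l(H)>t\}$ differ by an event of probability $\ro(1)$. Together with \eqref{eq:noise}, this proves \eqref{eq:joint}.

Under \eqref{eq:printed} and $\mathbf{H}_0$ we have $\K_+=\K_0$. Centering and scaling cancel in \eqref{eq:T}, so both $\T$ and $\T_W$ converge in distribution to $(\chi_1-\chi_{r+1})/(\chi_{r+1}-\chi_{r+2})$. This variable has no atoms, because $(\chi_l)_{l\le r+2}$ has a density. The distribution functions therefore converge at every point.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hub}}

\noindent The entries of $P$ lie in $[10^{-3},0.9]$ and $\lambda_1(P)\ge10^{-3}n$, so \eqref{eq:printed} holds. Let $\sigma^2=10^{-3}(1-10^{-3})$. All statements below hold with probability $1-\ro(1)$.

Deleting node $1$ leaves an Erd\H{o}s--R\'enyi graph. By \citet{fk} and the semicircle law, both the norm of its centered adjacency matrix and its $j$th eigenvalue, for fixed $j\ge2$, are $(2+\ro(1))\sigma\sqrt n$. Interlacing gives $\lambda_j(A)=(2+\ro(1))\sigma\sqrt n$ for fixed $j\ge3$.

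Let $\bm h$ be the first column of $A-P$ with its first entry set to zero. Then $|\bm h|^2/n\to0.03\times0.97>29\sigma^2$, and $\|A-P\|=\rO(\sqrt n)$. The unit vector $\bm u=(\bm e_1+\bm h/|\bm h|)/\sqrt2$ satisfies
\[
\bm u^\top(A-P)\bm u\ge|\bm h|-(1+\ro(1))\sigma\sqrt n\ge4.3\,\sigma\sqrt n .
\]
Chebyshev's inequality gives $\bm u^\top\bm\theta/|\bm\theta|=\ro(1)$. Hence the normalized projection $\bm u'$ of $\bm u$ onto $\bm\theta^\perp$ satisfies $\bm u'^\top A\bm u'\ge4\sigma\sqrt n$. Compress $A$ to the orthonormal pair $(\bm\theta/|\bm\theta|,\bm u')$. The first diagonal entry is at least $cn$, and the off-diagonal entry is $\rO(\sqrt n)$. The min--max principle then gives $\lambda_2(A)\ge4\sigma\sqrt n-\rO(1)$. So the numerator of $\T$ exceeds $\sigma\sqrt n$, while its denominator is $\ro(\sqrt n)$. \qed

\subsection{Proof of Proposition~\ref{prop:suff}}

\noindent Let $\mathcal{F}=(x_is_{ij}x_j)$. The first paragraph of the proof of Lemma~\ref{lem:stab} shows that $\|\mathcal{F}\|=1$, without any upper bound on $\bm x$. Also, $\max_i|a_i|=\ro(1)$, and \eqref{eq:edge} gives $x_i\ge c$ and $\av{\bm x}\le C$.

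(a) Let $\sigma^2=\max_i\sum_js_{ij}\asymp1$, so that $\sL\le2\sigma+\ro(1)$. Averaging \eqref{eq:edge} over $i$ gives
\[
\frac1n\sum_i\frac{(1-\sigma x_i)^2}{x_i}=\sL-2\sigma+\ro(1).
\]
Thus $\sL=2\sigma+\ro(1)$, and $n^{-1}\sum_i|1-\sigma x_i|=\ro(1)$ by the Cauchy--Schwarz inequality. It follows that $(S\bm x)_i=\sigma+\ro(1)$, and hence $1/x_i=\sigma+\ro(1)$, uniformly in $i$.

(b) We have $\bm x^\top S\bm x=\bm1^\top\mathcal{F}\bm1\le n$. By \eqref{eq:edge}, $\sum_i(\sL-a_i)x_i=n+\bm x^\top S\bm x\ge2\bm x^\top S\bm x$. Hence $\sL\ge2\min_j(S\bm x)_j-\ro(1)$. Since $(S\bm x)_i\le(2-c)\min_j(S\bm x)_j$, we obtain $1/x_i\ge c\min_j(S\bm x)_j-\ro(1)$, which is bounded away from zero.

(c) Since $\mathcal{F}_{jk}\ge cx_jx_k/n$ and $\|\mathcal{F}\|=1$, we have $|\bm x|^2\le Cn$. For each node $j$ counted in (c), equation \eqref{eq:edge} and the Cauchy--Schwarz inequality give $|1/x_i-1/x_j|\le C\delta$. If $x_i\ge1/\delta$, then at least $c\delta n$ nodes have $x_j\ge c/\delta$, and so $|\bm x|^2\ge cn/\delta$. This is impossible for a small fixed $\delta$. \qed

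\subsection{Supporting lemmas}

\noindent The first three lemmas are elementary. The last two state the published results that we use.

\begin{lemma}\label{lem:swap}
Let $Q$ be a deterministic polynomial controlled by $\bm\beta$, as defined in Step~III. Let $\E'$ and $\E''$ be the expectations when $(h_0,\bm h)$ is taken from row $i$ of $H^{[i-1]}$ and of $H^{[i]}$, respectively. Then
\[
|\E'Q|+|\E''Q|\le C\av{\bm\beta},\qquad|\E'Q-\E''Q|\le C\av{\bm\beta}/q .
\]
If $Q$ is even, the last bound improves to $C\av{\bm\beta}/q^2$.
\end{lemma}

\begin{proof}[\bf Proof]
Under both laws, the entries of $\bm h$ are independent and centered, with variances $s_{ij}$ and with $\E|h_j|^k\le C_kn^{-1}q^{2-k}$ for $k\ge2$. Consider first the monomials $h_{j_1}\cdots h_{j_k}$, which do not contain $h_0$. Group them by the partition of $\{1,\ldots,k\}$ that records which indices coincide. A partition with a singleton contributes zero. Any other partition, with $m$ blocks, gives moments $\rO(n^{-m}q^{2m-k})$, and its coefficients have absolute sum $\rO(n^m\av{\bm\beta})$. It therefore contributes $\rO(\av{\bm\beta}q^{2m-k})$.

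If $k=2m$, only variances occur, and the contributions under the two laws are equal. Otherwise $k-2m\ge1$, and $k-2m\ge2$ when $k$ is even. Finally, $h_0$ is independent of $\bm h$, and $\E h_0^l=\rO(1/n)=\rO(q^{-2})$ for $l\ge1$ under both laws. So the terms containing $h_0$ contribute $\rO(\av{\bm\beta}/q^2)$.
\end{proof}

\begin{lemma}\label{lem:stab}
Under (C1) and (C2), there is a constant $b\in(0,1/2)$ with the following property. Suppose that $-1/g_i=\sL-a_i+(S\bm g)_i+\zeta_i$ for all $i$.
\begin{itemize}
\item[(i)] If $\re\zeta_i>0$ for all $i$, then $\Theta(\bm g)\ne0$.
\item[(ii)] If $\Theta(\bm g)\le b$ and $\|\bm\zeta\|_\infty\le b$, then $|\Theta(\bm g)|+\|\bm g+\bm x\|_\infty\le C\|\bm\zeta\|_\infty^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
We first show that the symmetric matrix $\mathcal{F}=(x_is_{ij}x_j)$ has Perron eigenvalue $\|\mathcal{F}\|=1$. For $E>\sL$, differentiating \eqref{eq:qve} gives $m_i'=m_i^2\{1+(S\bm m')_i\}$ with $m_i'>0$. So $\diag(m_i^2)S$ has spectral radius below $1$, and letting $E\downarrow\sL$ gives $\|\mathcal{F}\|\le1$. Suppose that the inequality were strict. The implicit function theorem, applied to \eqref{eq:edge}, would then continue $\bm m$ analytically through $\sL$ with real values on the real axis. This contradicts the fact that $\sL$ lies in the support.

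Put $u_i=1+x_i/g_i$ and $v_i=u_i/(1-u_i)$, so that $g_i=-x_i(1+v_i)$. Subtracting \eqref{eq:edge} from the equation for $\bm g$ gives
\begin{equation}\label{eq:uv}
u_i=(\mathcal{F}\bm v)_i-x_i\zeta_i .
\end{equation}

(i) If $\Theta=0$, then $\re v_i=\re(1-u_i)^{-1}-1\le0$ for all $i$. By \eqref{eq:uv}, $\re u_i<0$ for all $i$, a contradiction.

(ii) The constants below do not depend on $b$. From $\re u_i\le b<1/2$ we get $|v_i|\le1$, $|u_i|\ge|v_i|/2$, and
\[
|u_i|^2=|v_i|^2|1-u_i|^2\ge(1-2b)|v_i|^2+|v_i|^4/4 .
\]
On the other hand, \eqref{eq:uv} and $\|\mathcal{F}\|=1$ give $|\bm u|^2\le|\bm v|^2+Cbn$. Hence $n^{-1}\sum_i|v_i|^4\le Cb$. Since $\mathcal{F}_{ij}\asymp1/n$, equation \eqref{eq:uv} now shows that $\alpha:=\|\bm u\|_\infty\le Cb^{1/4}$.

Next, we rewrite \eqref{eq:uv} as
\begin{equation}\label{eq:quad}
u_i-(\mathcal{F}\bm u)_i=\sum_j\mathcal{F}_{ij}u_j^2+\rO(\alpha^3+\|\bm\zeta\|_\infty).
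\end{equation}
Let $\bm\psi$ be the Perron vector of $\mathcal{F}$ with $\av{\bm\psi}=1$, so that $\psi_i\asymp1$. The stochastic matrix $(\mathcal{F}_{ij}\psi_j/\psi_i)$ has entries at least $c/n$. It therefore shrinks the diameter of the set of coordinates of any vector by a factor $1-c$. Applying this to $(u_i/\psi_i)_i$ and using \eqref{eq:quad}, we obtain
\[
u_i=\theta\psi_i+\rO(\alpha^2+\|\bm\zeta\|_\infty),\qquad\theta=u_1/\psi_1 .
\]
Multiplying \eqref{eq:quad} by $\psi_i$ and averaging cancels its left side, and leaves $n^{-1}\sum_j\psi_ju_j^2=\rO(\alpha^3+\|\bm\zeta\|_\infty)$. Hence $|\theta|^2$, and then $\alpha^2$, is at most $C(\alpha^3+\|\bm\zeta\|_\infty)$. For small $b$ the cubic term is absorbed. Thus $\alpha\le C\|\bm\zeta\|_\infty^{1/2}$, which implies (ii).
\end{proof}

\begin{lemma}\label{lem:hs}
Let $f$ be smooth, with $f(-\infty)=0$ and $f'$ compactly supported. There is a compactly supported function $\mu$ on $\mathbb{C}$ such that $|\mu(w)|\le C|\im w|^{1000}$, $\int\mu(w)\dd^2w=\int w\mu(w)\dd^2w=0$, and, for real $\xi$,
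\[
\int\frac{\mu(w)}{\xi-w}\dd^2w=f'(\xi),\qquad\int\mu(w)\log(w-\xi)\dd^2w=f(\xi).
\]
\end{lemma}

\begin{proof}[\bf Proof]
This is the Helffer--Sj\"ostrand construction. Let $\vartheta$ be smooth, compactly supported and equal to $1$ near $0$, and set
\[
\mu(w)=\frac1\pi\frac{\partial}{\partial\bar w}\Big\{\vartheta(\im w)\sum_{k=0}^{1000}f^{(k+1)}(\re w)\frac{(\ii\im w)^k}{k!}\Big\}.
\]
The derivative of the sum telescopes, which gives the bound on $\mu$. Integration by parts gives the two vanishing integrals, and the Cauchy--Pompeiu formula gives the expression for $f'$. The last integral therefore has derivative $f'(\xi)$. It tends to $0$ as $\xi\to-\infty$, because $\log(w-\xi)=\log|\xi|+\rO(1/|\xi|)$ and $\mu$ has integral zero.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $Y$ be the Gaussian matrix of Section~\ref{sec-method}, with $s_{ij}\asymp1/n$ and $|a_i|\le1$. Suppose that $\|\bm m(z)\|_\infty\le C$ for $|\re z-\sL|\le c$ and $0<\im z\le1$. Then there are deterministic $\gamma_n\asymp1$ such that $(\gamma_n\xi_l(Y))_{l\le d}\to(\chi_l)_{l\le d}$ in distribution for each fixed $d$. Moreover, for each deterministic real unit vector $\bm v$, w.o.p.,
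\[
\big|\bm v^\top\{(Y-z_0)^{-1}-\diag(\bm m(z_0))\}\bm v\big|\le n^\epsilon\bigg\{\Big(\frac{\av{\im\bm m(z_0)}}{n\eta}\Big)^{1/2}+\frac1{n\eta}\bigg\}.
\]
\end{lemma}

\begin{proof}[\bf Proof]
These are Theorem~2.11 and estimate (2.6a) of Theorem~2.6 in \citet{aeks}. Their Assumptions (A)--(F) hold for independent Gaussian entries with variances of order $1/n$ and a bounded diagonal mean. Their Dyson equation then reduces to \eqref{eq:qve}, and their Assumption (G) is the stated bound on $\bm m$. The edge $\sL$ is regular by their Remark~2.5, since there is no support to its right.
\end{proof}

\begin{lemma}\label{lem:conc}
Assume (C1).
\begin{itemize}
\item[(i)] Let $\bm h$ be the off-diagonal part of a row of a hybrid, and let $B$ be a deterministic complex symmetric matrix. For fixed even $k$, the $L^k$ norms of $(B\bm h)_j$ and of $\bm h^\top B\bm h-\E\,\bm h^\top B\bm h$ are at most
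\[
C_k\Big\{\max_j\Big(\frac1n\sum_l|B_{jl}|^2\Big)^{1/2}+n^{-1/3}\max_{j,l}|B_{jl}|\Big\}.
\]
\item[(ii)] With probability $1-\ro(1)$, $\|H\|\le C$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
For large $n$, the entries of $\bm h$ satisfy $\E|h_j|^l\le n^{-1}n^{-(l-2)/3}$ for $2\le l\le k$. Part (i) is then Propositions~3.1, 3.2 and 3.5 of \citet{hkm}, with sparsity parameter $n^{1/3}$. Part (ii) follows from Corollary~3.12 and Remark~3.13 of \citet{bvh}, applied to the off-diagonal part of $H$. Its entries are centered and bounded by $n^{-1/3}$, and the variances in each row sum to at most $1$.
\end{proof}

\section{An additional remark}

\begin{remark}\label{rmk:negative}
Negative eigenvalues of $P$ can change the limit of the uncorrected statistic $\T$. Take $\K_0=\K=k+1$ equal blocks, with probabilities $1/4$ within blocks and $1/2$ between them. Then $\K_+=1$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:suff}(a), $\T$ converges in distribution to
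\[
T_{k,r}=(\chi_{k+1}-\chi_{k+r+1})/(\chi_{k+r+1}-\chi_{k+r+2}).
\]
Put $\Sigma_{k,m}=\sum_{r=m}^{2m-1}\min\{1,\log(1+1/T_{k,r})\}\in[0,m]$. By Theorem~1.4 of \citet{kim}, for each $\delta>0$, with probability $1-\ro(1/m)$ we have $|\chi_j+(3\pi j/2)^{2/3}|\le\delta m^{2/3}$ for all $j\le3m+1$. On this event, for small $\delta$ and $k\in\{0,m\}$, the truncation is inactive and the sum telescopes to $\log\{(\chi_{k+1}-\chi_{k+2m+1})/(\chi_{k+1}-\chi_{k+m+1})\}$. Hence, as $m\to\infty$,
\[
\E\Sigma_{0,m}\to\log2^{2/3},\qquad\E\Sigma_{m,m}\to\log\frac{3^{2/3}-1}{2^{2/3}-1}.
\]
These limits differ. So, for some $k$ and $r$, the law of $T_{k,r}$ is not that of $T_{0,r}$, which is the limit of $\T_W$.
\end{remark}

\end{document}
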